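# Relative errors in both tails for the maximal distance test of particle trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briane, Kervrann and Vimond classify a particle trajectory as free, subdiffusive or superdiffusive from its standardized maximal distance $T_n$ to the starting point. Their main theorem gives the limit law of $T_n$ for Brownian motion, without a rate. We bound the relative error of this approximation in both tails, for random walks in any dimension. The bound is explicit in the law of the increments and needs no moment assumption. For centred increments with isotropic covariance and a finite third moment, the relative error at $x$ is $O((x+1/x)^3/\sqrt n)$ for $n^{-1/6}\le x\le n^{1/6}$. Neither exponent of this range can be improved, and the lower one is already exact for Brownian motion. It follows that the asymptotic $p$-values asymptotically control the false discovery rate over $\exp(o(n^{1/3}))$ trajectories.

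## 1 Introduction

A protein tracked in a living cell may diffuse freely, be held back by its environment, or be carried by a motor. Briane, Kervrann and Vimond (2017) separate these three regimes with one statistic, the largest distance from the initial position divided by an estimate of the diffusive scale. Small values indicate subdiffusion and large values indicate superdiffusion. Their Theorem 3.1 states that, for planar Brownian motion, the statistic $T_n$ converges in distribution to
$$S_0=\sup_{0\le t\le1}|W_t|,$$
where $W$ is a standard Brownian motion.

**1.1 The problem.** A cell yields many trajectories. When $m$ of them are tested together at level $\alpha$, tail probabilities as small as $\alpha/(2m)$ are used, on both sides. Weak convergence says nothing about these, and one needs the *ratio* of the true tail to the limiting tail. Moreover, free motion need not have Gaussian steps.

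The statistic $T_n$ is a self-normalized maximum of partial sums. For real increments, its weak convergence beyond the Gaussian case follows from Csörgő, Szyszkowicz and Wang (2003). Jing, Shao and Wang (2003) bounded the relative error in the upper tail of a self-normalized sum. For the one-sided maximum of a real walk, Hu, Shao and Wang (2009) and Liu, Shao and Wang (2013) proved that the ratio of upper tails tends to one.

The closest result to ours is that of Liu, Shao, Shi and Xu (2026), who settled a conjecture of Shao. For centred real increments with a moment of order $p\in(2,3]$, they bound the relative error in the upper tail of the one-sided maximum by a truncated moment, which is $O((1+x)^pn^{1-p/2})$. Their proof represents the maximum by a reflected walk. This representation is not available for the maximum of a norm. In higher dimension, Jing, Liu, Wang and Zhou (2026) prove that the ratio of upper tails tends to one for $x=o(n^{1/6})$, but for a self-normalized terminal sum.

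The lower tail is a small deviation problem, and it is the tail that detects subdiffusion. For deterministic normalization see Chung (1948) and the logarithmic asymptotics of Mogulskii (1974). We know of no relative error bound for the lower tail of the self-normalized maximum, even in dimension one.

**1.2 Our contribution.** We prove one inequality that covers both tails of $T_n$ in every dimension. In the upper tail it gives, for the maximal norm in $\mathbb R^d$, the accuracy and range that Liu, Shao, Shi and Xu (2026) obtain for the one-sided maximum on the line. It gives the same accuracy in the lower tail, with $x$ replaced by $1/x$. It also allows infinite variance, a small drift and a small anisotropy.

The proof builds super- and submartingales for the walk killed outside a ball of fixed radius. It then evaluates them at the random radius given by the normalizer, which depends on the whole trajectory, and controls the resulting error by a Gronwall inequality.

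Several ingredients come from elsewhere.

- Shifting the boundary goes back to Siegmund (1979); see also Gobet and Menozzi (2010).
- Supermartingales corrected by integrated tails of the increments are used by Denisov and Wachtel (2021).
- Leave-one-out comparisons appear in Chen and Shao (2007), and recursive smoothing bounds in Bolthausen (1982).
- Liu, Shao, Shi and Xu (2026) also use a recursive bound. In the upper tail we delete large increments as they do, following Liu, Shao and Wang (2013).

Section 2 describes the null model. Section 3 states the results for one trajectory, and Section 4 treats a collection of trajectories. All proofs are in the appendix.

## 2 Random walk models for particle trajectories

We observe positions $X_0,X_\Delta,\dots,X_{n\Delta}$ in $\mathbb R^d$, $d\ge1$. The increments $\xi_i=X_{i\Delta}-X_{(i-1)\Delta}$ are independent copies of a vector $\xi$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

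For $y\ge1$, the distance from isotropic diffusion is measured by
$$L_n(y)=\inf_{v>0}\Big\{n\,\mathbb E\min\big(1,|\xi/v|^3\big)+n\big|\mathbb E[\xi/v;\,|\xi|\le v]\big|+\big\|n\,\mathbb E[\xi\xi^\top/v^2;\,|\xi|\le v]-y^2I_d\big\|\Big\}.\tag{2.1}$$
This is finite for every law. The following assumption covers Brownian motion and is used only for the consequences of the main theorem.

**Assumption 1.** $\mathbb E\xi=0$, $\mathbb E\xi\xi^\top=\sigma^2I_d$ with $\sigma>0$, and $\mathbb E|\xi|^p<\infty$ for some $p\in(2,3]$.

Under Assumption 1, put $\beta_{n,p}=\mathbb E|\xi|^p/(\sigma^pn^{p/2-1})$. With $v=\sigma\sqrt n/y$, each term of (2.1) is at most $n\,\mathbb E\min(|\xi/v|^2,|\xi/v|^3)$. Hence
$$L_n(y)\le3\beta_{n,p}\,y^p.\tag{2.2}$$

**Remark 2.1.** Suppose only that $(\xi_1+\dots+\xi_n)/a_n$ converges in law to $\mathcal N(0,I_d)$ for some $a_n>0$. The classical criteria for triangular arrays, applied with $v=a_n/y$, give $L_n(y)\to0$ for each $y$. The variance may be infinite.

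## 3 The null distribution for a single trajectory

**3.1 The test statistic.** We use the estimator $\hat\sigma_{1,n}$ of Briane, Kervrann and Vimond (2017), which is the mean of the squared increments. In dimension $d$ their statistic is then
$$T_n=\frac{\max_{k\le n}|\xi_1+\dots+\xi_k|}{\big(d^{-1}\sum_{i\le n}|\xi_i|^2\big)^{1/2}},$$
with $0/0=0$. Let $F_n$ and $F$ be the distribution functions of $T_n$ and $S_0$, where $W$ is now $d$-dimensional.

**3.2 Approximation of both tails.**

**Theorem 3.1.** *Let $\Lambda>0$. There is a constant $C$, depending only on $d$ and $\Lambda$, with the following property. For every law of $\xi$, every $n\ge1$ and every $y\ge1$ with $L_n(y)\le\Lambda$,*
$$\left|\frac{F_n(1/y)}{F(1/y)}-1\right|+\left|\frac{1-F_n(y)}{1-F(y)}-1\right|\le C\,L_n(y).$$

The proof occupies Appendices A.1–A.4. For $x>0$ write $x^*=\max(x,1/x)$.

**Corollary 3.2.** *Under Assumption 1 there is $C=C(d)$ such that*
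$$|F_n(x)-F(x)|\le C\beta_{n,p}(x^*)^p\min\{F(x),1-F(x)\}\quad\text{for }\ \beta_{n,p}^{1/p}\le x\le\beta_{n,p}^{-1/p}.$$
*Moreover, $\sup_x|F_n(x)-F(x)|\le C\beta_{n,p}$.*

**3.3 Optimality.** For $p=3$, the range of Corollary 3.2 is of order $[n^{-1/6},n^{1/6}]$. The next result shows that both exponents, and the order of the bound, are optimal in general.

**Proposition 1.**

*(a) Let $\xi\sim\mathcal N(0,\sigma^2I_d)$ and $y_n\ge1$. Then $\sup_{1\le y\le y_n}|F_n(1/y)/F(1/y)-1|\to0$ if and only if $y_n=o(n^{1/6})$.*

*(b) For $d=2$ there is a bounded $\xi$ satisfying Assumption 1 such that $(1-F_n(n^a))/(1-F(n^a))\to\infty$ for every $a\in(1/6,1/4)$.*

*(c) Let $p\in(2,3]$, $y\ge3$ and $0<\theta\le\theta_0$, where $\theta_0=\theta_0(d)>0$. For all large $n$, some law satisfying Assumption 1 has $\beta_{n,p}y^p\le126\,\theta$ and $F_n(1/y)/F(1/y)\le1-\theta/3$.*

## 4 Multiple test procedure for a collection of trajectories

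Consider $m$ independent trajectories of lengths $n_1,\dots,n_m$, with statistics $T^{(k)}$. Their asymptotic $p$-values are
$$p^{(k)}=2\min\{F(T^{(k)}),\,1-F(T^{(k)})\}.$$
Apply the procedure of Benjamini and Hochberg (1995) at level $\alpha\le1/2$, and label each rejection by the tail in which it falls. This is the standard Procedure 1 of Briane, Kervrann and Vimond (2017), with $F$ replacing the exact null law. The link between moderate deviations and such a calibration was pointed out for $t$-tests by Fan, Hall and Yao (2007).

**Proposition 2.** *Suppose that the $m_0$ null trajectories satisfy Assumption 1, each with its own law, and that $\beta_{n_k,p}\le\beta$ for each of them. The other trajectories are arbitrary. Put $\theta=\beta\log^{p/2}(m/\alpha)$. There are $c,C>0$, depending only on $d$, such that if $\theta\le c$, the false discovery rate satisfies*
$$\Big|\mathrm{FDR}-\frac{m_0}m\alpha\Big|\le C\theta\,\frac{m_0}m\alpha .$$

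With bounded standardized third moments and fixed $\alpha$, the procedure is therefore asymptotically valid when $\log m=o(\min_kn_k^{1/3})$.

## 5 Discussion

The Brownian calibration of the maximal distance test is accurate far into both tails, for a large nonparametric class of null models. Our results concern the estimator $\hat\sigma_{1,n}$. No rate can hold for an arbitrary consistent estimator, which may converge arbitrarily slowly. The constants are not computed, so Monte Carlo calibration remains advisable for short trajectories.

## A Proofs

Positive constants $c,C$ depend only on $d$ and $\Lambda$, and may change from line to line. Put $\mathcal H=\partial_\tau-\frac12\operatorname{tr}\nabla^2$. Let $\lambda$ be the principal Dirichlet eigenvalue of $-\frac12\operatorname{tr}\nabla^2$ in the unit ball, and $\phi$ its positive $L^2$-normalized eigenfunction. We use two classical facts.

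**(H1)** Let $\Omega\ni0$ be an open ball of radius at least $1$. Suppose that $\mathcal Hf=0$ in $(-1,0]\times(\Omega\cap B(0,1))$ and that $f$ vanishes continuously on the part of the boundary lying on $\partial\Omega$. Then $f$ is smooth up to that part, and each derivative of $f$ at $(0,0)$ is at most $C\sup|f|$. Here $C$ depends only on $d$ and the order of the derivative (Lieberman, 1996, Chapter IV).

**(H2)** The Dirichlet heat kernel $p_t$ of the unit ball satisfies $e^{\lambda t}p_t(s,s')/(\phi(s)\phi(s'))\to1$ uniformly as $t\to\infty$ (Davies, 1989, Chapter 4).

### A.1 Proof of Theorem 3.1: reduction to bounded increments

Fix $y\ge1$ and put $N=y^2$, $h=N/n$, $t_k=kh$. For i.i.d. vectors $\eta_i$, write
$$Y_k=\eta_1+\dots+\eta_k,\qquad M_k=\max_{0\le i\le k}|Y_i|,\qquad Q=\frac1d\sum_{i\le n}|\eta_i|^2.$$
We treat the two tails together, with the following notation.

| Case | $r_0$ | $\lambda_*$ | $\Pi$ | Event $\mathcal T$ |
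|---|---|---|---|---|
| (L) | $1$ | $\lambda$ | $F(1/y)$ | $M_n\le r_0\sqrt{Q/N}$ |
| (U) | $N$ | $0$ | $1-F(y)$ | $M_n>r_0\sqrt{Q/N}$ |

If $\eta_i=\xi_i/v$, then $\mathcal T$ is $\{T_n\le1/y\}$ in case (L) and $\{T_n>y\}$ in case (U). Put $\nu=N/r_0\ge1$. By (H2) and Gaussian tail bounds,
$$ce^{-CN}\le\Pi\le Ce^{-cN}.\tag{A.1}$$

**Proposition A.1.** *Suppose that*
$$|\eta|\le4,\qquad|\mathbb E\eta|+\|\mathbb E\eta\eta^\top-hI_d\|+\mathbb E|\eta|^3\le\epsilon h,\qquad h\le\epsilon^2,\tag{A.2}$$
*and that $L:=\epsilon N\le\Lambda$. There are constants $\epsilon_0,A,C$ such that, if $\epsilon\le\epsilon_0$,*
$$|\mathbb P(\mathcal T)-\Pi|\le CL\Pi,\qquad\mathbb P(Q>2N)\le C\Pi.$$
*In case (U), also $\mathbb P\big(M_n>\sqrt{N(Q+z)_+}\big)\le C\Pi e^{A|z|}$ for all $z\in\mathbb R$.*

*Proof of Theorem 3.1 from Proposition A.1.* Fix $v$ such that the expression in braces in (2.1), denoted $L_*$, is at most $\Lambda+1$. Put $\eta_i=\xi_i/v$. It suffices to prove $|\mathbb P(\mathcal T)-\Pi|\le CL_*\Pi$.

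If $L_*/N\ge c$, then $N$ is bounded and $L_*\Pi$ is bounded below, so the claim is trivial. We therefore assume that $L_*/N$ is small. Then
$$h/2\le\mathbb E[|\eta|^2;|\eta|\le1]\le(hL_*/N)^{2/3},$$
so $h\le8(L_*/N)^2$. Also $\mathbb P(|\eta|>1)\le hL_*/N$. Hence the law of $\eta$ given $|\eta|\le4$ satisfies (A.2) with $\epsilon=C_1L_*/N$, for an absolute constant $C_1$. We apply Proposition A.1 to this law, with $C_1(\Lambda+1)$ in place of $\Lambda$.

Let $J$ be the number of increments with $|\eta_i|>4$. Then
$$\mathbb P(J=0)=1+O(L_*),\qquad\mathbb P(J=j)\le L_*^j/j!,\qquad\mathbb P(\mathcal T\mid J=0)=\Pi(1+O(L_*)).$$
It remains to show that
$$\mathbb P(\mathcal T\mid J=j)\le C\Pi e^{Cj},\qquad j\ge1.\tag{A.3}$$
By (A.1), we may assume $j\le N/(8d)$.

Write $Q=Q'+Q''$, where $Q''$ comes from the large increments. Delete these increments, and append at the end $j$ independent increments with the conditioned law. Given $J=j$, the new walk satisfies the hypotheses of Proposition A.1. Denote its maximum and normalizer by $\tilde M$ and $\tilde Q$. Then $Q'\le\tilde Q\le Q'+16j$.

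In case (L), on $\mathcal T$ every increment satisfies $|\eta_i|\le2\sqrt{Q/N}$. Since $j\ge1$, this forces $Q>4N$. It also gives $Q''\le4jQ/N\le Q/2$. Thus
$$\mathcal T\cap\{J=j\}\subset\{Q'>2N\}\subset\{\tilde Q>2N\},\tag{A.4}$$
and (A.3) follows.

In case (U), the Cauchy–Schwarz inequality gives
$$M_n\le\tilde M+\sqrt{jdQ''},\qquad\sqrt{NQ}\ge\sqrt{(N-jd)Q'}+\sqrt{jdQ''}.$$
So $\mathcal T$ implies $\tilde M>\sqrt{(N-jd)Q'}$. Unless $\tilde Q>2N$, this implies $\tilde M>\sqrt{N(\tilde Q+z)_+}$ with $z=-(16+2d)j$. Again (A.3) follows. ∎

In Appendices A.2–A.4 we assume the hypotheses of Proposition A.1.

### A.2 Estimates for Brownian motion

Let $r\in[r_0/2,3r_0]$, $0<\tau\le2N$ and $s\in\mathbb R^d$. A dot denotes $\partial_r$. Put
$$\rho=r-|s|,\qquad\ell_0=\min(1,\sqrt\tau),\qquad\ell=\min\Big(1,\sqrt{\tau+\rho_+^2}\Big),$$
$$u(\tau,s;r)=\mathbb P(|s+W_t|<r\text{ for all }t\le\tau).$$
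With $\psi(a)=(1+e^{-2a})^{-1}$, define a weight, for $\tau\ge0$, by
$$w=e^{-\lambda\tau/r^2}\ \text{ in case (L)},\qquad w=\mathbb E\,\psi\Big(\sqrt{1+|s+W_\tau|^2}-r\Big)\ \text{ in case (U)}.$$
In both cases $\mathcal Hw=-\lambda_*r^{-2}w$.

**Lemma A.2.**

*(i) Each derivative of $w$ in $(\tau,s)$ is $O(w)$. The function $\dot w$ and each of its derivatives in $(\tau,s)$ are $O(\nu w)$.*

*(ii) In case (L), $c\rho_+w\le u\le Cw$. In case (U), $1-u\le4w$.*

*(iii) We have $w\le e^{-\lambda_*\tau/r^2}$ and $w(N,0;r_0)\le C\Pi$. For $t\ge0$, $e^{-\lambda_*t/r^2}w(\tau,s;r)\le2w(\tau+t,s;r)$.*

*(iv) If $\rho>0$ and $1\le2i+j\le4$, then $|\partial_\tau^i\nabla^ju|\le Cw\ell^{-2i-j}$.*

By (i), $w$ changes by a bounded factor when $(\tau,s)$ moves a bounded distance. We use this without further mention.

*Proof.* In case (L), (i) is immediate. The upper bound in (ii) follows from (H2). The lower bound follows from $u\ge w\,\phi(s/r)/\max\phi$. These give (iii).

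In case (U), (i) holds because each derivative of $\psi$ is $O(\psi)$. For every point $s'$, we have $|s'+W_t|\ge|s'|$ with probability at least $1/2$. This gives $w(\tau+t,s;r)\ge w(\tau,s;r)/2$. It also gives $w\ge c$ for $\rho\le1$, and $w\ge1/4$ for $\rho\le0$. Optional stopping then yields (ii).

The density $\varrho$ of $|W_N|$ satisfies $\varrho(a)\le\varrho(N)e^{N-a}$ on $[0,N]$ and $\varrho\ge e^{-3/2}\varrho(N)$ on $[N,N+1]$. Hence
$$w(N,0;N)\le C\,\mathbb Ee^{-2(N-|W_N|)_+}\le C\,\mathbb P(|W_N|>N)\le C\Pi.$$

For (iv), consider the cylinder $(\tau-\ell^2/16,\tau]\times B(s,\ell/4)$. If $\sqrt\tau\ge\ell/2$, it contains only positive times. Otherwise $\rho\ge\ell/2$, the cylinder avoids the sphere, and $u$ extended by $1$ to negative times solves the heat equation in it. Rescale and apply (H1) to $u$. In case (U) with $\rho>1$, apply it to $1-u$ instead. In every case the supremum over the cylinder is $O(w)$. ∎

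### A.3 Super- and submartingales for a fixed radius

**Lemma A.3.** *There is a constant $K$ such that the following holds for small $\epsilon$, with $\delta=\min(K\epsilon r_0,1)$. There are functions $U^\pm(\tau,s;r)$, defined for $\delta^2\le\tau\le2N$ and locally Lipschitz in $r$, with these properties.*

*(a) $U^-\le0\le U^+$ if $\rho<\delta$, and $U^-\le1\le U^+$ if $\rho\ge\delta$ and $\tau=\delta^2$.*

*(b) $|U^\pm-u|\le CLw$ at $s=0$.*

*(c) For $\rho\ge\delta$, the increment $\Gamma^\pm=U^\pm(\tau,s+\eta;r)-U^\pm(\tau+h,s;r)$ satisfies $\pm\mathbb E\Gamma^\pm\le0$.*

*(d) For $\rho\ge\delta$ and almost every $r$,*
$$|\Gamma^\pm|\le Cw\frac{|\eta|+\epsilon}{\ell_0},\qquad|\dot\Gamma^\pm|\le Cw\frac{|\eta|+\epsilon}{\ell_0}\big(\nu+\varphi(\rho)\big).$$
*Here $\varphi\ge0$ is nonincreasing, vanishes beyond $1/\nu$, and satisfies $\int_0^\infty\varphi\le C$. It may depend on $\tau$ and $\eta$, but not on $s$ or $r$.*

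*Proof.* In Steps 1–3, $\delta\in[\epsilon,1]$ is arbitrary and no constant depends on it. Note that $\ell\ge\ell_0\ge\delta$.

*Step 1: a boundary layer profile.* Primes denote $\partial_\rho$. For $\rho\ge0$, set
$$\mu(\rho)=\frac\delta{\epsilon h}\,\mathbb E\frac{|\eta|^4}{(\delta+\rho+|\eta|)^3}+\frac\delta{\sqrt{\delta+\rho}},\qquad\Theta=\frac{\mu(\rho)}\ell+\frac\delta{\ell^3}.$$
The function $\mu$ is decreasing and $|\mu'|\le3\mu/(\delta+\rho)$. Since $\int_0^\infty t\,a^4(t+a)^{-3}dt=a^3/2$, we have
$$\int_0^1(\delta+\rho)\mu\,d\rho\le C\delta,\qquad\mathbb E\big[|\eta|;|\eta|>\rho/2\big]\le125\,\frac{\epsilon h}\delta\,\mu(\rho)\quad(\rho\ge\delta).\tag{A.5}$$
In particular, $\Theta\le C_a\delta$ for $\rho\ge a>0$.

Choose $C_0\ge1$ with $C_0\ge2(d-1)+\sup|\nabla\log w|$, and put $\rho_0=1/(4C_0)$. The operator
$$\mathcal Mf=\partial_\tau f-\tfrac12f''-C_0|f'|$$
is superadditive. Define
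$$\chi(\rho)=\int_0^{\rho_0}\min(\rho,a)(1-a/\rho_0)^2\mu(a)\,da.$$
Then $\chi''=-(1-\rho/\rho_0)_+^2\mu$, and
$$0\le\chi\le C\delta,\qquad0\le\chi'\le\min\Big(\frac{C\delta}{\delta+\rho},\ \rho_0|\chi''|\Big),\qquad|\chi'''|\le C\mu/\delta.$$

Next let $\Psi$ solve $\Psi'+z\Psi=3-2z/\sqrt{1+z^2}$ with $\Psi(0)=1$. The right side lies in $[1,3]$, so variation of constants gives $\Psi\asymp(1+z)^{-1}$ on $[0,\infty)$. Differentiating the equation gives $\Psi^{(j)}=O((1+z)^{-1-j})$ by induction.

Put $R=\sqrt{\tau+\rho^2}$ and $g_0=\tau^{-1/2}\Psi(\rho/\sqrt\tau)$. A direct computation gives $\partial_\tau g_0-\frac12g_0''=R^{-3}$. Hence $g_0\asymp1/R$ and $\partial_\tau^i\partial_\rho^jg_0=O(R^{-1-2i-j})$.

Let $0\le\zeta\le1$ be smooth, equal to $1$ on $[0,1/8]$ and to $0$ beyond $1/4$. Put $g_1=1+\zeta(R)/R$. Then $g_1\asymp1/\ell$ and $|g_1'|\le C\rho R^{-3}$. Writing $\iota=\mathbf 1\{R\le1/4\}$, we obtain
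$$\mathcal M(\chi g_1)\ge\tfrac14g_1|\chi''|-C\delta R^{-3}\iota,\qquad\mathcal M(\zeta(R)g_0)\ge\big(\tfrac12R^{-3}-C\big)\iota,\qquad\mathcal M(2-e^{-\tau})\ge\tfrac12\iota.$$
Choose $A_1\ge1$ and then $A_2\ge1$ large, and set
$$b=\chi g_1+A_1\delta\,\zeta(R)g_0+A_2\delta(2-e^{-\tau}).$$
Then $\mathcal Mb\ge\frac14g_1|\chi''|+\delta R^{-3}\iota$. For $\delta\le\rho\le\rho_0/2$ we have $|\chi''|\ge\mu/4\ge\delta/4$. Therefore
$$\mathcal Mb\ge0\ \text{ everywhere},\qquad\mathcal Mb\ge c\Theta\ \text{ for }\delta\le\rho\le\rho_0/2.\tag{A.6}$$
The function $b$ does not depend on $\rho$ for $\rho\ge1/4$. The product rule gives
$$b\asymp\frac\delta\ell,\quad|b'|\le\frac C\ell,\quad|b''|\le C\Theta,\quad|b'''|\le\frac{C\Theta}\delta,\quad|\partial_\tau^ib|\le\frac C{\ell^{2i}}\ (i=1,2),\quad|\partial_\tau b'|\le\frac C{\ell^3}.\tag{A.7}$$

Put $B=w\,b(\tau,\rho_+)$. Where $b'\ne0$ we have $|s|\ge1/4$. By the choice of $C_0$,
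$$\mathcal HB\ge w(\mathcal Mb-4\lambda_*b)\quad\text{for }\rho>0.\tag{A.8}$$

*Step 2: the one-step error.* Let $H=u$ in case (L) and $H=w$ in case (U). Then $0\le H\le Cw$, and $\mathcal HH=0$ for $\rho>0$.

Let $f$ be one of $u$, $e^{\gamma\tau}H$ and $e^{\gamma\tau}B$, where $0\le\gamma\le1$. By Lemma A.2 and (A.7), the following bounds hold, with an extra factor $e^{\gamma\tau}$ for the last two functions.

- The function $f$ is continuous, and $f$ or $1-f$ is $O(w)$ on $\mathbb R^d$.
- Off the sphere, $|\nabla f|\le Cw/\ell$.
- For $\rho>0$, we have $|\nabla^2f|\le Cw(\ell^{-2}+\Theta)$, $|\nabla^3f|\le Cw\Theta/\delta$, and $|\partial_\tau^if|\le Cw\ell^{-2i}$ for $i=1,2$.

We claim that, for $\rho\ge\delta$,
$$\big|\mathbb Ef(\tau,s+\eta)-f(\tau+h,s)+h\mathcal Hf(\tau,s)\big|\le Ce^{\gamma\tau}\frac{\epsilon h}\delta\,w\Theta.\tag{A.9}$$
We omit the factor $e^{\gamma\tau}$ and consider the remainder of the second order Taylor expansion in $s$.

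If $|\eta|\le\rho/2$, then $\ell$ and $\mu$ change by bounded factors along the segment. The remainder is $O(w|\eta|^3\Theta/\delta)$.

If $|\eta|>\rho/2$, then $\ell\le\ell_0+2|\eta|$, so
$$|f(\tau,s+\eta)-f(\tau,s)|\le Cw\min(1,|\eta|/\ell_0)\le Cw|\eta|/\ell.$$
Now use $|\eta|^2\ell^{-2}\le|\eta|/\ell+|\eta|^3/\ell^3$ and $|\eta|\ge\delta/2$. The remainder is $O(w|\eta|/\ell+w|\eta|^3\Theta/\delta)$.

By (A.2) and (A.5), the expected remainder is $O(\epsilon hw\Theta/\delta)$. The errors in the mean and covariance of $\eta$ contribute the same order. So does the remainder in time, which is $O(h^2w\ell^{-4})$, because $h\le\epsilon\delta$. This proves (A.9).

*Step 3: boundary values.* For a constant $A_3\ge1$, define
$$Z=e^{\gamma\tau}(H+A_3B)-H,\qquad U^\pm=u\pm Z.$$
Then $Z\ge cA_3w\delta/\ell$.

If $\rho<\delta$, the gradient bound gives $u\le Cw\delta/\ell$. If $\rho\ge\delta$ and $\tau=\delta^2$, integrating Lemma A.2(iv) in time gives
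$$1-u\le Cw\delta^2/\min(1,\rho)^2\le Cw\delta/\ell.$$
Fixing $A_3$ large proves (a).

*Step 4: choice of $\delta$ and $\gamma$.* By (A.8) and (A.9), assertion (c) follows if
$$\gamma H/w+A_3(\mathcal Mb-4\lambda_*b)\ge C_2(\epsilon/\delta)\Theta\quad\text{for }\rho\ge\delta,\tag{A.10}$$
where $C_2$ does not depend on $\delta$ or $\gamma$.

We have $b\le C\sqrt\rho\,\Theta$ for $\rho\ge\delta$. By (A.6), there is a constant $\rho_1\in(0,\rho_0/2]$ such that $\mathcal Mb-4\lambda_*b\ge c\Theta$ for $\delta\le\rho\le\rho_1$. Thus (A.10) holds in this region once $\delta\ge K\epsilon$, for a large constant $K\ge1$. We take $K\epsilon\le1$ and $\delta=\min(K\epsilon r_0,1)$.

For $\rho>\rho_1$ we have $H\ge cw$, $\mathcal Mb\ge0$ and $b+\Theta\le C\delta$. So (A.10) holds if $\gamma\ge C(\lambda_*\delta+\epsilon)$. In both cases $\lambda_*\delta\le\lambda K\epsilon$. We may therefore take $\gamma=K'\epsilon$ with $K'$ a large constant, and $\gamma\le1$ for small $\epsilon$. This proves (c).

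From now on, constants may depend on $K$ and $K'$. We have
$$\gamma\tau\le CL\le C,\qquad\nu\delta=\min(KL,\nu)\asymp L.\tag{A.11}$$
Since $\ell\ge1/2$ at $s=0$, (b) follows.

*Step 5: proof of (d).* The bound on $\Gamma^\pm$ follows from the first derivative bounds of Step 2 and $h\le\epsilon\ell_0$.

Next we claim that each $f$ in Step 2 satisfies
$$|\dot f|\le\frac{Cw}{\ell_0}\big(1+\nu\min(1,\delta+\rho_+)\big)\qquad(\rho\ne0),\tag{A.12}$$
$$|\nabla\dot f|+\epsilon|\partial_\tau\dot f|\le Cw\big(\nu/\ell_0+\ell^{-2}+\Theta\big)\qquad(\rho>0).\tag{A.13}$$
For $B$, use $\dot B=\dot wb+wb'$, Lemma A.2(i) and (A.7). For $w$ in case (U), use Lemma A.2(i). For $u$, scaling gives
$$\dot u=-(2\tau\partial_\tau u+s\cdot\nabla u)/r,\qquad\text{with }\ \tau/r\le C\nu\ell_0^2.$$
Lemma A.2(iv) and $\epsilon\le\ell$ then give (A.13). Since $\partial_\tau u$ vanishes on the sphere, $|\partial_\tau u|\le Cw\min(1,\rho)\ell_0^{-3}$, which gives (A.12). The factor $e^{\gamma\tau}$ preserves both bounds.

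To bound $\dot\Gamma^\pm$, use (A.13) when $|\eta|\le\rho/2$. When $|\eta|>\rho/2$, use (A.12) at both points; there $\delta+\rho_+\le5|\eta|$. This gives the stated bound with
$$\varphi(\rho)=\frac{\ell_0}{\ell_0^2+\rho^2}+\mu(\rho)+\frac{\mathbf 1\{\rho<2|\eta|\}}{|\eta|},$$
where the last term is $0$ if $\eta=0$. This function is nonincreasing, and $\int_0^1\varphi\le C$ by (A.5). Hence $\varphi\le C\nu$ beyond $1/\nu$, and we may replace it by zero there. ∎

### A.4 Proof of Proposition A.1: the random radius

*Step 1: notation and moment bounds.* For $q\in\mathbb R$, put
$$r(q)=r_0\sqrt{\min(q_+,4N)/N},\qquad\bar r(q)=r(q)+\delta.$$
On $(N/4,4N)$ we have $1/(4\nu)\le r'\le1/\nu$. For $0\le k\le n$, define
$$\omega_k(q)=\min\big(1,(4q/N-1)_+\big)\,e^{-\lambda_*(N-t_k)/\bar r(q)^2},$$
$$I_k(q)=\omega_k(q)\,\mathbf 1\{M_k\le r(q)\},\qquad\bar I_k(q)=\omega_k(q)\,u(t_k+\delta^2,0;\bar r(q)).$$
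All three vanish for $q\le N/4$, and so, by convention, does any product containing $\omega_k$. The functions $\omega_k$ and $I_k$ are nondecreasing. Moreover $|\omega_k'|\le Ce^{-\lambda_*(N-t_k)/\bar r^2}$.

Write $\mathcal E(z)=\Pi e^{A|z|}$. By Lemma A.2(i), (A.1) and (A.11), we can fix $A\ge1$ such that
$$w(\tau,s;\bar r(q))\le Cw(\tau,s;r_0)e^{A|q-N|}\quad(q>N/4),\qquad\mathbf 1\{|q-N|\ge N/2\}\le C\mathcal E(q-N).\tag{A.14}$$
By Lemma A.2(iii), it follows that $\omega_k(q)\,w(t_k+\delta^2,0;\bar r(q))\le C\mathcal E(q-N)$. At $s=0$ we have $\dot u=-2\tau\partial_\tau u/r=O(\nu w)$. Together with Lemma A.2(ii), this shows that
$$|\bar I_k'(q)|,\qquad\bar I_k(q)\ \text{ in case (L)},\qquad1-\bar I_n(q)\ \text{ in case (U)}\tag{A.15}$$
are all at most $C\mathcal E(q-N)$.

Let $f=1$, or $f=w(\cdot\,;r_0)$ in case (U). For fixed $\theta\in\mathbb R$, Taylor's formula and (A.2) give
$$\mathbb E\big[f(\tau,s+\eta)e^{\theta(|\eta|^2/d-h)}\big]\le(1+C_\theta\epsilon h)f(\tau+h,s).$$
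Here the cross terms are $O(f)$ times $\mathbb E|\eta|^3+h\mathbb E|\eta|\le C\epsilon h$. Iterating yields
$$\mathbb Ee^{\theta(Q-N)}\le e^{C_\theta L},\qquad\mathbb E\big[w(N-t_i,Y_i;r_0)e^{\theta(Q-N)}\big]\le C_\theta\Pi\ \text{ in case (U)}.\tag{A.16}$$
Since $t^2e^{A|t|}\le C(\cosh(2At)-1)$, we obtain
$$\mathbb E\,\mathcal E(Q-N+z)\le C\mathcal E(z),\qquad\mathbb E\big[(Q-N)^2\mathcal E(Q-N)\big]\le CL\Pi.\tag{A.17}$$
In particular, $\mathbb P(|Q-N|\ge N/2)\le CL\Pi$.

The main task is to bound the finite numbers
$$\kappa_k=\sup_{z\in\mathbb R}\frac{|\mathbb EI_k(Q+z)-\mathbb E\bar I_k(Q+z)|}{L\,\mathcal E(z)}.$$

*Step 2: three consequences of the definition of $\kappa_i$.* Fix $j\ge1$, and put $i=j-1$ and $Q_j=Q-|\eta_j|^2/d$. The triple $(Y_i,M_i,Q_j)$ is independent of $\eta_j$. Let $q=Q_j+z$ and $\rho=\bar r(q)-|Y_i|$. We claim that
$$\mathbb E[I_i(q+a)-I_i(q)]\le C(a+L)(1+\kappa_i)\mathcal E(z)\qquad(0\le a\le4+\Lambda),\tag{A.18}$$
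$$\mathbb E\big[w(N-t_i,Y_i;\bar r(q));\ q>N/4,\ M_i\le r(q)\big]\le C(1+\kappa_i)\mathcal E(z),\tag{A.19}$$
$$\mathbb E\big[I_i(q)\varphi(\rho);\ q<4N\big]\le C\nu(1+\kappa_i)\mathcal E(z),\tag{A.20}$$
where $\varphi$ is any nonrandom function with the properties in Lemma A.3(d).

For (A.18), note that $\mathbb E|\eta_j|^2/d\le2\epsilon^2\le L/2$. So $|\eta_j|^2/d\le L$ with probability at least $1/2$. By independence and monotonicity, the left side is at most
$$2\,\mathbb E[I_i(Q+z+a)-I_i(Q+z-L)].$$
Replace $I_i$ by $\bar I_i$, and use (A.15) and (A.17).

For (A.19) in case (L), the integrand is at most $I_i(Q+z)+\mathbf 1\{q<N/2\}$. Use the definition of $\kappa_i$, (A.14), (A.15) and (A.17). In case (U), use (A.14) and (A.16). In both cases $|Q-Q_j|\le16$.

For (A.20), suppose $I_i(q)>0$, $q<4N$ and $\rho\le a\le1/\nu$. Then $a\ge\delta$ and $M_i>r(q)-a$. Either $q-4\nu a\le N/4$, or $r(q-4\nu a)\le r(q)-a$. In both situations $I_i(q-4\nu a)=0$. By (A.18) and $\nu\delta\ge cL$,
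$$\mathbb E[I_i(q);\ q<4N,\ \rho\le a]\le C\nu a(1+\kappa_i)\mathcal E(z).$$
Integrating over the level sets of $\varphi$ gives (A.20).

*Step 3: a recursive inequality.* Fix $k$ and put $\tau_j=\delta^2+t_k-t_j$. Define
$$U_0^\pm(q)=\omega_k(q)\,U^\pm(\tau_0,0;\bar r(q)),$$
$$D_j^\pm(q)=\mathbf 1\{M_{j-1}\le r(q)\}\,\omega_k(q)\big[U^\pm(\tau_j,Y_j;\bar r(q))-U^\pm(\tau_{j-1},Y_{j-1};\bar r(q))\big].$$
The sum of the $D_j^\pm(q)$ telescopes up to time $k$, or up to the first exit from the ball of radius $r(q)$. Lemma A.3(a) therefore gives, for every path and every $q$,
$$U_0^-(q)+\sum_{j\le k}D_j^-(q)\le I_k(q)\le U_0^+(q)+\sum_{j\le k}D_j^+(q).\tag{A.21}$$
By Lemma A.3(b), $|U_0^\pm(q)-\bar I_k(q)|\le CL\,\mathcal E(q-N)$. By Lemma A.3(c) and independence,
$$\pm\mathbb ED_j^\pm(Q_j+z)\le0\quad\text{for every }z.\tag{A.22}$$

Let $V$ be uniform on $[0,L]$ and independent of the walk. By monotonicity,
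$$\mathbb EI_k(Q+z-L+V)\le\mathbb EI_k(Q+z)\le\mathbb EI_k(Q+z+V).$$
Apply (A.21) to the two outer terms. By (A.15), (A.17) and (A.22),
$$\kappa_k\le C+C\sum_{j\le k}\ \sup_{z,\pm}\frac{\big|\mathbb E[D_j^\pm(Q+z+V)-D_j^\pm(Q_j+z+V)]\big|}{L\,\mathcal E(z)}.\tag{A.23}$$

We drop the sign $\pm$. Integrating over $V$ shows that the expectation in (A.23) equals
$$\frac1L\,\mathbb E\int_0^{|\eta_j|^2/d}\big[D_j(Q_j+z+t+L)-D_j(Q_j+z+t)\big]\,dt.\tag{A.24}$$
Condition on $\eta_j$. Put $i=j-1$, $q=Q_j+z+t$ and $G=(|\eta_j|+\epsilon)/\min(1,\sqrt{\tau_j})$. Lemma A.2(iii) gives, at radius $\bar r$,
$$\omega_k\,w(\tau_j,Y_i)\le\omega_i,\qquad e^{-\lambda_*(N-t_k)/\bar r^2}w(\tau_j,Y_i)\le Cw(N-t_i,Y_i).$$
There are three cases.

- If $M_i>r(q+L)$, then $D_j(q+L)=D_j(q)=0$.
- If $r(q)<M_i\le r(q+L)$, the first bound of Lemma A.3(d) gives $|D_j(q+L)-D_j(q)|\le CG\,[I_i(q+L)-I_i(q)]$.
- If $M_i\le r(q)$, then $D_j$ is Lipschitz on $[q,q+L]$. Its derivative at $q'$ vanishes unless $N/4\le q'\le4N$. By Lemma A.3(d) and $r'\le1/\nu$, the derivative is bounded by
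$$CG\Big[w(N-t_i,Y_i;\bar r(q'))+\nu^{-1}I_i(q')\,\varphi\big(\bar r(q')-|Y_i|\big)\Big].$$

Given $\eta_j$, the function $\varphi$ is nonrandom. So (A.18)–(A.20) yield
$$\mathbb E\big[\,|D_j(q+L)-D_j(q)|\ \big|\ \eta_j\big]\le CGL(1+\kappa_i)\mathcal E(z).$$
We also have $\mathbb E[|\eta_j|^2(|\eta_j|+\epsilon)]\le C\epsilon h=CL/n$, and $\tau_j\ge(k-i)h\ge(k-i)/n$. Inserting these bounds in (A.24) and (A.23) gives
$$\kappa_k\le C+C\sum_{i<k}\frac{1+\kappa_i}{\sqrt{n(k-i)}},\qquad0\le k\le n.$$
Multiply by $e^{-\theta k/n}$ and use $\sum_{l\ge1}e^{-\theta l/n}/\sqrt{nl}\le\sqrt{\pi/\theta}$. For a large constant $\theta$, the sum is absorbed, and $\max_ke^{-\theta k/n}\kappa_k\le C$. Hence $\kappa_n\le C$.

*Step 4: conclusion.* On $[N/2,3N/2]$ we have $\bar I_n(q)=u(N+\delta^2,0;\bar r(q))$. At $s=0$, applying $r\partial_ru=-2\tau\partial_\tau u$ twice gives $\ddot u=O(\nu^2w)$. Also $|r''|\le C/\nu$. Thus $|\bar I_n''(q)|\le C\mathcal E(q-N)$ on this interval. Using (A.15) outside it, we get, for all $q$,
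$$\big|\bar I_n(q)-\bar I_n(N)-\bar I_n'(N)(q-N)\big|\le C(q-N)^2\mathcal E(q-N).$$
Since $|\mathbb EQ-N|\le L$, (A.17) gives $\mathbb E\bar I_n(Q)=\bar I_n(N)+O(L\Pi)$. Next,
$$|\bar I_n(N)-u(N,0;r_0)|\le C(\delta^2+\nu\delta)\Pi\le CL\Pi,\qquad u(N,0;r_0)=F(r_0/y).$$
Finally, $I_n(Q)=\mathbf 1\{M_n\le r_0\sqrt{Q/N}\}$ whenever $|Q-N|<N/2$. The complementary event has probability $O(L\Pi)$. Together with $\kappa_n\le C$, this proves the first two assertions.

In case (U) we have $r(q)\le\sqrt{Nq_+}$. By $\kappa_n\le C$, (A.15) and (A.17),
$$\mathbb P\big(M_n>\sqrt{N(Q+z)_+}\big)\le1-\mathbb EI_n(Q+z)\le C\mathcal E(z).$$
This completes the proofs of Proposition A.1 and Theorem 3.1. ∎

### A.5 Proof of Corollary 3.2

The first bound follows from Theorem 3.1, (2.2) and $0<F(1)<1$.

For the second, we may assume $\beta_{n,p}\le1$. Put $y_0=\beta_{n,p}^{-1/p}$. On $[1/y_0,y_0]$, use the first bound and (A.1). Outside this interval, by monotonicity, the relevant tails of both $F_n$ and $F$ are at most $Ce^{-cy_0^2}\le C\beta_{n,p}$. ∎

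### A.6 Proof of Proposition 1

*(a)* Sufficiency follows from Corollary 3.2. For necessity, suppose that uniform convergence holds and that $y_n\ge2an^{1/6}$ along a subsequence, with $a>0$. Put $y=an^{1/6}$ and take $\eta_i\sim\mathcal N(0,hI_d)$. Then $T_n=M_n/\sqrt Q$ is independent of $Q$, by spherical symmetry in $\mathbb R^{nd}$.

By our supposition and Corollary 3.2, $F_n\le(1+o(1))F$ uniformly on $[1/(2y),\infty)$. Therefore
$$\mathbb P(M_n\le1)=\mathbb EF_n(Q^{-1/2})\le(1+o(1))\,\mathbb Eu(Q,0;1)+\mathbb P(Q>4N).$$
Since $N^2/n\to0$, the chi-square law of $Q$ gives $\mathbb Ee^{\theta(Q-N)}\to1$ for every $\theta$. By (H2), $e^{\lambda t}u(t,0;1)$ is bounded and has a positive limit. It follows that
$$\mathbb P(M_n\le1)\le(1+o(1))F(1/y).\tag{A.25}$$

Let $\mathcal K$ be the transition operator of the walk, restricted to $L^2$ of the unit ball. It is self-adjoint and positive semidefinite. The function $\phi$ extends to a bounded radial solution of $\frac12\operatorname{tr}\nabla^2\phi=-\lambda\phi$ on $\mathbb R^d$. This extension changes sign at $|s|=1$ with nonzero slope. With $\gamma_h$ the density of $\eta$,
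$$\langle\phi,\mathcal K\phi\rangle=e^{-\lambda h}-\int_{|s|<1}\int_{|s'|>1}\phi(s)\gamma_h(s-s')\phi(s')\,ds'\,ds\ge e^{-\lambda h}(1+ch^{3/2})$$
for small $h$. Indeed, pairs within distance $\sqrt h$ of the sphere contribute at least $ch^{3/2}$ to minus the integral. Points $s'$ with $\phi(s')>0$ are bounded away from the ball and contribute $O(e^{-c/h})$.

Put $k=\lfloor n/4\rfloor$ and $t=kh$, so that $t\to\infty$. Require the underlying Brownian path to stay in the ball throughout the first and last $k$ steps. Then (H2) and Jensen's inequality for the spectral measure of $\mathcal K$ give
$$\mathbb P(M_n\le1)\ge\big\langle p_t(0,\cdot),\,\mathcal K^{n-2k}u(t,\cdot\,;1)\big\rangle\ge(1-o(1))F(1/y)\,e^{cnh^{3/2}}.$$
Since $nh^{3/2}=a^3$, this contradicts (A.25).

*(b)* Let $\xi$ be uniform on the vertices of a centred equilateral triangle, with $|\xi|=\sqrt2$. Then $\sigma=1$ and $T_n=\max_k|\xi_1+\dots+\xi_k|/\sqrt n$. The projection of $\xi$ on the direction of a vertex has variance $1$ and third moment $1/\sqrt2$.

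Cramér's theorem (Petrov, 1975, Chapter VIII) states the following. For bounded centred variables with variance $1$ and third moment $m_3$, and for $0\le y=o(n^{1/4})$, the normalized sum exceeds $y$ with probability asymptotic to $(1-\Phi(y))e^{m_3y^3/(6\sqrt n)}$. Here $\Phi$ is the standard normal distribution function.

Applied to the projection, this bounds $1-F_n(y)$ from below. Lévy's inequality gives $1-F(y)\le2e^{-y^2/2}$. Taking $y=n^a$ proves (b).

*(c)* Let $\xi=\eta$ be uniform on the sphere of radius $5$ with probability $\theta/n$, and uniform on the sphere of radius $\sqrt{dN/n}$ otherwise. Then $\limsup_n\beta_{n,p}y^p\le125\,\theta$.

Use the notation of Appendix A.1 in case (L). By Corollary 3.2, $\mathbb P(\mathcal T\mid J=0)\to\Pi$. Here $Q'\le N$. The argument for (A.4) uses only $1\le j\le N/8$, so $\mathcal T\cap\{J\ge1\}\subset\{J>N/8\}$. As $N\ge9$, the last event forces $J\ge2$. By (A.1),
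$$\mathbb P(J>N/8)\le C\Pi\sum_{j\ge2}\frac{(e^C\theta)^j}{j!}\le C\theta^2\Pi.$$
Hence $\limsup_n\mathbb P(\mathcal T)/\Pi\le e^{-\theta}+C\theta^2\le1-\theta/2$ for small $\theta$. ∎

### A.7 Proof of Proposition 2

Let $t\in[\alpha/m,\alpha]$, and define $x_\pm$ by $F(x_-)=1-F(x_+)=t/2$. By (A.1), $x_\pm^*\le C\sqrt{\log(m/\alpha)}$. For small $c$, Corollary 3.2 applies in a neighbourhood of both points. Since $F$ is continuous, it also applies to left limits of $F_n$. For each null trajectory $k$, we get
$$\mathbb P(p^{(k)}\le t)=t\,(1+O(\theta)),$$
uniformly in $t$.

Let $R^{(k)}\in\{1,\dots,m\}$ be the number of rejections when $p^{(k)}$ is replaced by $0$. It is independent of $p^{(k)}$. As in Benjamini and Yekutieli (2001), trajectory $k$ is rejected with $j$ rejections in total exactly when $p^{(k)}\le j\alpha/m$ and $R^{(k)}=j$. Therefore
$$\mathrm{FDR}=\sum_{k\text{ null}}\ \sum_{j=1}^m\frac1j\,\mathbb P\Big(p^{(k)}\le\frac{j\alpha}m\Big)\,\mathbb P(R^{(k)}=j)=\frac{m_0}m\,\alpha\,(1+O(\theta)).\qquad∎$$
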